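\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\nn}{\mathfrak n}

\title{How Imbalance Makes Over-Parameterized Gradient Descent Exact in Matrix Completion: Recovery Without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that over-parameterized gradient descent (GD) can recover a low-rank matrix \emph{exactly}, even though the loss it minimizes has infinitely many wrong global minimizers. We observe random entries of an incoherent rank-$r$ matrix $M\in\RR^{n_1\times n_2}$, $n_1\ge n_2$, and fit $FG^\top$ with an arbitrary search rank $r\le k\le n_2$. For $k>r$, earlier guarantees stop GD early and leave an error that depends on the initialization scale. First, we prove that plain GD from a small \emph{imbalanced} Gaussian initialization converges linearly to $M$ itself from $\widetilde O(n_1+kn_2)$ entries. Here $\widetilde O$ hides a polynomial in the rank, the incoherence, the condition number and $\log n_1$. The algorithm has no regularizer, spectral step or stopping rule. For tall matrices one can take $k=n_2$, so that the model has no rank constraint at all, and still recover $M$ from a vanishing fraction of its entries. Next, we prove that the dependence on $n_1$, $n_2$ and $k$ is optimal up to logarithms. With fewer than $(rn_1+kn_2)/2$ entries, GD with a stable step size converges linearly to $M$ only from a null set of initial points. Finally, we show that one rescaling step makes the rate independent of the initialization scale.
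\end{abstract}

\section{Introduction}

Gradient descent on an over-parameterized factorization tends to find low-rank solutions \cite{GWBNS}. The available theory mostly explains an approximate form of this effect. Starting at scale $\alpha$, GD passes within $\alpha^{\Omega(1)}$ of the ground truth, and the error vanishes only as $\alpha\to0$ \cite{LMZ,SS,SSX,MF}.

Xiong, Ding and Du \cite{XDD} obtained exact convergence at a fixed $\alpha$ for matrix sensing. They found that an imbalance $F^\top F-G^\top G\succ0$ turns a sublinear rate into a linear one. Their restricted isometry property (RIP) of order $2k+1$ makes the ground truth the only interpolant in the model, so imbalance there governs only the speed. We show that imbalance also selects the correct interpolant when there are many.

\subsection{Setting: Over-Parameterized Matrix Completion}

Let $M\in\RR^{n_1\times n_2}$ have rank $r$. Each entry belongs to the observed set $\Omega$ independently with probability $p$. We run GD with a constant step size $\eta$ on
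\begin{equation}\label{eq:loss}
f(F,G)=\frac1{2p}\sum_{(i,j)\in\Omega}(FG^\top-M)_{ij}^2,\qquad F\in\RR^{n_1\times k},\quad G\in\RR^{n_2\times k}.
\end{equation}
If $k>r$ and a single entry $(i,j)$ is missing, then $M+ce_ie_j^\top$ lies in the model and has zero loss for every $c$. Thus $M$ is not identifiable, and driving the loss to zero does not imply recovery.

\paragraph{Contribution 1: Exact Recovery at Every Search Rank.}

\begin{theorem}[Informal]
Suppose $M$ is incoherent and $\widetilde O(n_1+kn_2)$ entries are observed. Initialize $F$ with small Gaussian entries at scale $\alpha$, and $G$ with much smaller norm or at zero. Then with high probability, after a burn-in time $T$,
\[
\|F_tG_t^\top-M\|_F^2\le\exp\big(-\Omega(\eta\alpha^2(t-T))\big)\qquad\text{for all }t\ge T .
\]
\end{theorem}

To our knowledge, this is the first exact recovery guarantee for unregularized GD in matrix completion with $k>r$. The search rank multiplies only the \emph{shorter} dimension. For example, let $k=n_2$ and $n_1\ge n_2^2$. Every matrix is then of the form $FG^\top$, yet GD finds $M$ exactly from $\widetilde O(n_1)$ entries.

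\paragraph{Technical Insight:} Imbalance lets the redundant columns of $G$ decay while those of $F$ hardly move. The latter stay spread over the observed rows of every column, so they cannot express an error that hides in the unobserved entries. The difficulty is to prove this along a trajectory that is exponentially unstable and depends on $\Omega$. We show that the instability is confined to a few modes, whose history has entropy independent of $k$. Among runs that share this history, GD is stable under replacing a column of $\Omega$.

\paragraph{Contribution 2: A Matching Lower Bound.}

\begin{theorem}[Informal]
If $|\Omega|<(rn_1+kn_2)/2$, then from any initialization with a density, GD with a stable step size converges linearly to a factorization of $M$ with probability zero.
\end{theorem}

The known sample bounds for approximate recovery do not depend on $k$ \cite{SS,SSX,MF}. For exact recovery at a linear rate, each extra column costs about $n_2$ samples.

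\paragraph{Contribution 3: An Initialization-Independent Rate.} We show that a version of the one-step rescaling of \cite{XDD} preserves exact recovery and removes $\alpha$ from the rate (Theorem~\ref{thm:fast}).

\section{Related Work}

Table~\ref{tab} lists the closest guarantees for GD.

\begin{table}[h]\centering\small
\caption{``Exact'' means that the recovery error tends to zero at a fixed initialization.}\label{tab}
\begin{tabular}{lllll}\toprule
 & Problem & Initialization & $k$ range & Exact\\\midrule
\cite{SSX} & sensing, RIP of order $O(r)$ & random & $k\ge r$ & no\\
\cite{XDD} & sensing, RIP of order $2k+1$ & random, imbalanced & $r\le k<n_2/8$ & yes\\
\cite{MWCC,CLL,ZCLPG} & completion & spectral & $k=r$ & yes\\
\cite{MF} & symmetric completion & small, aligned & $k=r$ & yes\\
\cite{MF} & symmetric completion & small, aligned & $k>r$ & no\\
Theorem~\ref{thm:main} & completion & random, imbalanced & $r\le k\le n_2$ & yes\\\bottomrule
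\end{tabular}
\end{table}

\paragraph{Matrix Completion.} Nuclear norm minimization recovers $M$ exactly \cite{CR}, and nonconvex methods designed for a known rank reach nearly optimal sample sizes \cite{CLY}. These methods have much better dependence on $r$ than our bound. Our question is what GD does when nothing in the objective prefers $M$. For GD, leave-one-out arguments give exact convergence from a spectral initialization with $k=r$ \cite{MWCC,CLL,ZCLPG}, and Kim and Chung \cite{KC} treat random initialization with $k=r=1$. The closest result is that of Ma and Fattahi \cite{MF}. They allow $k>r$ in the symmetric model and obtain an error proportional to $\alpha$ at a stopping time.

\paragraph{Imbalance.} Besides \cite{XDD}, imbalance is known to give fast decay of the training loss for wide linear networks \cite{MTVM} and for fully observed matrix factorization \cite{WK,JO}. Those results do not give recovery of unobserved entries.

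\paragraph{Techniques.} We take from \cite{SS} the comparison of the first iterations with the power method, and the splitting into signal and redundant columns. Inequality \eqref{eq:mix} is of the type used in \cite{BJ,CL}. Lemma~\ref{lem:twopoint} is a finite-time Lyapunov--Perron estimate. Lemma~\ref{lem:label} is inspired by determining modes in fluid dynamics \cite{FP}. Our column replacement is a variant of the leave-one-out method \cite{MWCC}.

\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of $X$, as a column vector, is $X[i]$, and $\|X\|_{2,\infty}=\max_i\|X[i]\|$. We assume $1\le r\le k\le n_2\le n_1$ and put $n=n_1+n_2$.

\paragraph{Ground Truth.} Let $M=U\Sigma V^\top$ be a compact singular value decomposition. By rescaling, we take $\sigma_1(M)=1$ and $\sigma_r(M)=1/\kappa$. We assume that $M$ is $\mu$-incoherent:
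\[
\|U\|_{2,\infty}^2\le\mu r/n_1,\qquad \|V\|_{2,\infty}^2\le\mu r/n_2 .
\]

\paragraph{Sampling.} The operator $\cP$ multiplies the entries in $\Omega$ by $1/p$ and sets the others to zero. Put $\langle X,Y\rangle_\Omega=\langle X,\cP Y\rangle$, with seminorm $\|\cdot\|_\Omega$. Let $\Omega_j$ be the set of observed rows in column $j$, and $\Omega^i$ the set of observed columns in row $i$. The maps $\Pi_j$ and $\Pi^i$ select the rows indexed by $\Omega_j$ and $\Omega^i$, respectively, and multiply them by $p^{-1/2}$. Thus
\begin{equation}\label{eq:blocks}
\|XY^\top\|_\Omega^2=\sum_j\|(\Pi_jX)Y[j]\|^2=\sum_i\|(\Pi^iY)X[i]\|^2 .
\end{equation}

\paragraph{Gradient Descent.} Stack the factors as $Z=(F;G)\in\RR^{n\times k}$, and let $W=FG^\top$ and $R=\cP(W-M)$. The update is
\begin{equation}\label{eq:gd}
Z_{t+1}=Z_t-\eta S(R_t)Z_t,\qquad S(R)=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.
\end{equation}
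We initialize with
\begin{equation}\label{eq:init}
Z_0=\alpha\Gamma\Xi,\qquad \Gamma=\mathrm{diag}(I_{n_1},\beta I_{n_2}),\qquad 0\le\beta\le1,
\end{equation}
where $\Xi$ has independent $\mathcal N(0,1/n_1)$ entries and is independent of $\Omega$.

\section{Exact Recovery in Over-Parameterized Matrix Completion}

\subsection{A Toy Example}

Take $M=0$, $k=1$, $F=x$, $G=y$, and consider gradient flow:
\[
\dot x_i=-\|\Pi^iy\|^2x_i,\qquad \dot y_j=-\|\Pi_jx\|^2y_j .
\]
Let $a=\min_j\|\Pi_jx\|^2$ and $b=\max_i\|\Pi^iy\|^2$. Then $\dot a\ge-2ab$ and $\dot b\le-2ab$ almost everywhere, so $a-b$ never decreases. If $a(0)>b(0)$, every $y_j$ decays exponentially, and $xy^\top\to0$ on all entries, observed or not.

For comparison, fit the $2\times2$ zero matrix by $xx^\top$ with only the off-diagonal entry observed. The flow conserves $x_1^2-x_2^2$, so almost every initial point leads to a wrong completion.

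\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c>0$ with the following property. Suppose
\begin{equation}\label{eq:hyp}
0<\alpha\le n^{-C_0\kappa},\qquad 0<\eta\le\big(C_0\mu r\kappa\log(1/\alpha)\big)^{-5},\qquad
\frac{n_1+kn_2}{pn_1n_2}+\frac{\beta^2kn_2}{n_1}\le\eta^{C_0}.
\end{equation}
Let $T=\lceil\eta^{-6/5}\rceil$. With probability at least $1-n^{-10}$, the iterates \eqref{eq:gd}--\eqref{eq:init} satisfy
\[
\|F_tG_t^\top-M\|_F^2\le\alpha^3(1-c\eta\alpha^2)^{t-T}\qquad\text{for all }t\ge T .
\]
Moreover, $Z_t$ converges linearly to a point $Z_\infty$ with $\eta\|\nabla^2f(Z_\infty)\|\le1$.
\end{theorem}

\paragraph{Discussion of the Parameters.} With the largest allowed $\alpha$ and $\eta$, the required sample size is
\[
pn_1n_2=(\mu r\kappa\log n)^{O(1)}(n_1+kn_2).
\]
Neither this number nor $\alpha$ depends on a target accuracy. Choosing the parameters requires only upper bounds on $\mu$, $r$ and $\kappa$.

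The condition on $\beta$ says that $\mathbb E\|G_0\|_F^2\ll\alpha^2$, which is a stronger imbalance than in \cite{XDD}. It always holds for $G_0=0$. When $n_1\ge2\eta^{-C_0}kn_2$ it also holds for $\beta=1$, so for a tall matrix the shape alone provides the imbalance. As in \cite{SSX,XDD}, the exponent in the bound on $\alpha$ is proportional to $\kappa$. We have not optimized the other exponents.

\subsection{Proof Sketch of Theorem \ref{thm:main}}

The full proof is in Appendix~\ref{app:main}. In Phase 1, which lasts $T$ steps, $r$ columns of $Z_t$ learn $M$ and the other $k-r$ columns stay at scale $\alpha$. We then decouple the latter from $\Omega$. Up to a negligible error, they equal one of a limited number of matrices, each Gaussian conditionally on $\Omega$.

In Phase 2, the redundant columns follow a reduced gradient descent on the time scale $1/(\eta\alpha^2)$. By replacing one column of $\Omega$ at a time, we show that those of $F$ remain well conditioned on every $\Omega_j$. This gives a Polyak--\L ojasiewicz inequality and bounds the full error by the observed error. In Phase 3, the loss is too small for the iterates to leave the region where both bounds hold.

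\section{Lower Bound on the Sample Size}

\begin{theorem}\label{thm:lower}
Fix any $M$ of rank $r$, any $\Omega$, and any $\eta>0$ with $\eta\|\cP M\|<1$. Suppose $|\Omega|<(rn_1+kn_2)/2$. Consider the initial points $Z_0$ from which \eqref{eq:gd} converges linearly to some $Z_\infty$ with $F_\infty G_\infty^\top=M$ and $\eta\|\nabla^2f(Z_\infty)\|\le2$. These points form a set of Lebesgue measure zero.
\end{theorem}

The Hessian condition is the usual stability requirement on the step size. The theorem applies in particular to \eqref{eq:init} with any $\beta>0$. With so few samples, every factorization of $M$ has a direction of zero curvature that leads away from the set of factorizations of $M$. A linearly convergent trajectory cannot correct a perturbation in that direction. Appendix~\ref{app:lower} gives the proof.

\section{A Fast Convergence Method}

The rate in Theorem~\ref{thm:main} is slow because the redundant singular values of $F$ are of order $\alpha$. Following \cite[Section 6]{XDD}, we enlarge them once, at time $T$, without changing the product:
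\begin{equation}\label{eq:rescale}
(F_T,G_T)\leftarrow\big(F_T(F_T^\top F_T)^{-1/2},\;G_T(F_T^\top F_T)^{1/2}\big).
\end{equation}

\begin{theorem}\label{thm:fast}
Under \eqref{eq:hyp}, run GD and apply \eqref{eq:rescale} at time $T$. With probability at least $1-n^{-10}$,
\[
\|F_tG_t^\top-M\|_F^2\le\alpha^3(1-c\eta/\kappa^2)^{t-T}\qquad\text{for all }t\ge T .
\]
\end{theorem}

Accuracy $\varepsilon$ then takes $(\mu r\kappa\log n)^{O(1)}\log(1/\varepsilon)$ iterations. The proof is in Appendix~\ref{app:fast}.

\section{Conclusion}

Imbalance makes over-parameterized GD recover the ground truth exactly in a problem where the loss does not identify it. The sample size needed to do so at a linear rate is $n_1+kn_2$, up to a polynomial in $\mu r\kappa\log n$. We leave open the optimal dependence on $r$, and whether initializations of constant scale behave in the same way.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

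\subsection{Preliminaries}

Let $C_1$ be a large constant, and put
\[
\rho=\eta^{-1/5},\quad H=\rho^{15},\quad \gamma=\rho^{-C_1},\quad\lambda=\sqrt\gamma,\quad h=\eta\alpha^2,\quad m=\lceil\rho/h\rceil .
\]
Then $\rho\ge C_0\mu r\kappa\log(1/\alpha)$, and both $\eta T$ and $hm$ lie in $[\rho,2\rho]$.

The constants $c$ and those in $O(\cdot)$ do not depend on $C_0$ or $C_1$. For matrices, $O(\cdot)$ refers to the spectral norm. We write $a\lesssim b$ for $a\le\rho^{O(1)}b$. The symbol $\nn$ stands for a quantity $n^{O(\kappa)}$ that may change between occurrences.

We first fix $C_1$ and then take $C_0$ much larger. By \eqref{eq:hyp}, the numbers $\rho,T,1/p,1/\gamma$ are at most $n$, and the quantities
\[
\rho^{O(1)}\lambda,\qquad \frac{\rho^{O(1)}}{\gamma}\Big(\frac1{pn_2}+\frac k{pn_1}+\frac{\beta^2kn_2}{n_1}\Big)^{1/2},\qquad \nn\sqrt\alpha
\]
are as small as we wish. We use this without further comment. If $k=r$, blocks with $k-r$ columns are empty.

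\paragraph{Regular masks.} Let $\TT=\{AV^\top+UC^\top\}$ be the tangent space at $M$, with orthogonal projection $P_\TT$. Call $\Omega$ \emph{regular} if
\begin{itemize}
\item[(R1)] $pn_2/2\le|\Omega^i|\le2pn_2$ and $|\Omega_j|\le2pn_1$ for all $i,j$;
\item[(R2)] $\|(\cP-I)(\mathbf 1\mathbf 1^\top)\|\le\rho\sqrt{n_1/p}$;
\item[(R3)] $0.99\|Y\|_F\le\|Y\|_\Omega\le1.01\|Y\|_F$ for all $Y\in\TT$.
\end{itemize}
These hold with probability $1-O(n^{-12})$, by Chernoff's bound and Lemma~\ref{lem:prob}(a,b). All masks whose trajectories we study below are regular.

By (R1), $\|\Pi^iY\|_F^2\le2n_2\|Y\|_{2,\infty}^2$ and $\|\Pi_jX\|_F^2\le2n_1\|X\|_{2,\infty}^2$. By (R2),
\begin{equation}\label{eq:mix}
|\langle(\cP-I)(XY^\top),X'Y'^\top\rangle|\le\rho\sqrt{n_1/p}\,\|X\|_{2,\infty}\|Y\|_{2,\infty}\|X'\|_F\|Y'\|_F ,
\end{equation}
because the inner product equals $\sum_{ij}(p^{-1}1_{(i,j)\in\Omega}-1)\langle X[i]\otimes X'[i],Y[j]\otimes Y'[j]\rangle$.

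Call $Z=(F;G)$ \emph{flat} if $n_1\|F\|_{2,\infty}^2$ and $n_2\|G\|_{2,\infty}^2$ are at most $4\rho^3$. Flat points form a convex set. On this set, (R1), \eqref{eq:blocks} and \eqref{eq:mix} give
\begin{equation}\label{eq:flat}
|(W-M)_{ij}|\le\frac{5\rho^3}{\sqrt{n_1n_2}},\qquad\|(\cP-I)(W-M)\|\le\rho^{-5},\qquad\|\nabla^2f\|=O(\rho^3)\le1/\eta .
\end{equation}

\paragraph{Differences of gradients.} Given $Z$ and $Z'$, let $\Delta=Z-Z'$, let $\bar Z=(\bar F;\bar G)$ be their midpoint, and define $\cJ\Delta=\Delta_F\bar G^\top+\bar F\Delta_G^\top$. Then $W-W'=\cJ\Delta$ and $\cJ^*R=S(R)\bar Z$. Hence, whenever $R-R'=\mathcal Q(W-W')+e$ for a linear operator $\mathcal Q$,
\begin{equation}\label{eq:secant}
S(R)Z-S(R')Z'=\cJ^*\mathcal Q\cJ\Delta+S\big(\tfrac{R+R'}2\big)\Delta+S(e)\bar Z .
\end{equation}
If $\mathcal Q\succeq0$, the first term is non-expansive under a small gradient step.

\paragraph{Spread matrices.} Call $Q\in\RR^{n_1\times k}$ \emph{$\varepsilon$-spread} if the $k$ singular values of every $\Pi_jQ$ lie in $[1-\varepsilon,1+\varepsilon]$, and
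\[
\|QC^\top+AV^\top\|_\Omega\ge(1-\varepsilon)\big(\|A\|_F^2+\|C\|_F^2\big)^{1/2}\qquad\text{whenever }V^\top C=0 .
\]
If $Q$ is $\varepsilon$-spread and $\max_j\|\Pi_j(Q'-Q)\|\le\varepsilon'$, then $Q'$ is $(\varepsilon+\varepsilon')$-spread by \eqref{eq:blocks}. Since $\sum_j\Pi_j^\top\Pi_j=\mathrm{diag}(|\Omega^i|/p)$, a $\frac12$-spread matrix has singular values in $[1/3,3]$.

\begin{lemma}\label{lem:PL}
Suppose $F=Qb$ with $Q$ $\frac12$-spread and $b$ invertible, $\|F\|\le3$, and $\|W-M\|\le n^{-3}$. Then
\[
\|W-M\|_F^2=O(f(Z)),\qquad\|\nabla f(Z)\|_F^2\ge c\min\{\sigma_{\min}(b),1/\kappa\}^2f(Z).
\]
\end{lemma}
\begin{proof}
Put $D=W-M$, $A=DV$ and $G^\perp=(I-VV^\top)G$. Then $D=AV^\top+Q(G^\perp b^\top)^\top$. So $\|A\|_F$ and $\|G^\perp b^\top\|_F$ are at most $2\|D\|_\Omega$, which gives the first claim.

Take $\Delta_F=A\Sigma^{-1}U^\top F$ and $\Delta_G=G^\perp$. Then $\Delta_FG^\top+F\Delta_G^\top=D+A\Sigma^{-1}U^\top D$. The last term has $\Omega$-seminorm at most $p^{-1/2}\kappa n^{-3}\|A\|_F\le\frac12\|D\|_\Omega$. Thus $\langle\nabla f,\Delta\rangle\ge\frac12\|D\|_\Omega^2$, while $\|\Delta\|_F\le(6\kappa+2/\sigma_{\min}(b))\|D\|_\Omega$.
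\end{proof}

We also need a version for factors $(X;Y)$ with exactly $r$ columns. Write $X^\perp=(I-UU^\top)X$ and $Y^\perp=(I-VV^\top)Y$.

\begin{lemma}\label{lem:rankr}
Let $(X;Y)\in\RR^{n\times r}$ be flat with $\|X^\perp\|\le\rho^{-2}$. Suppose the singular values of $U^\top X$ and $V^\top Y$ lie in $[1/(3\sqrt\kappa),3]$. Then $D=XY^\top-M$ satisfies
\[
\|X^\perp\|_F,\|Y^\perp\|_F\le3\sqrt\kappa\|D\|_F,\qquad\|D\|_F\le2\|D\|_\Omega,\qquad\|\nabla f(X,Y)\|_F^2\ge cf(X,Y)/\kappa .
\]
\end{lemma}
\begin{proof}
Let $x=U^\top X$, $\Delta_X=X^\perp$ and $\Delta_Y=Y-V\Sigma x^{-\top}$. We have $U^\top D=x\Delta_Y^\top$ and $(I-UU^\top)DV=\Delta_XY^\top V$. Hence $\|\Delta_X\|_F,\|\Delta_Y\|_F\le3\sqrt\kappa\|D\|_F$, which gives the first claim.

The rows of $\Delta_X$ and $\Delta_Y$ have norms $\lesssim n_1^{-1/2}$ and $\lesssim n_2^{-1/2}$. By $\|\Delta_X\|\le\rho^{-2}$ and \eqref{eq:mix}, both $\|\Delta_X\Delta_Y^\top\|_F$ and $\|\Delta_X\Delta_Y^\top\|_\Omega$ are at most $\|D\|_F/100$. Since $D-\Delta_X\Delta_Y^\top\in\TT$, (R3) gives the second claim. The third follows from $\langle\nabla f,\Delta\rangle=\langle D,D+\Delta_X\Delta_Y^\top\rangle_\Omega\ge\frac12\|D\|_\Omega^2$.
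\end{proof}

\subsection{Phase 1: learning the signal}

Let $u=(U;V)/\sqrt2$ and $\tilde u=(U;-V)/\sqrt2$, so that $S(M)=u\Sigma u^\top-\tilde u\Sigma\tilde u^\top$. Let $\hat u$ be an orthonormal basis of the top $r$-dimensional eigenspace of $S(\cP M)$. By \eqref{eq:flat} at $Z=0$ and the Davis--Kahan theorem, $\|\hat u\hat u^\top-uu^\top\|=O(\rho^{-4})$.

Call a run $(\Omega,Z_0)$ \emph{admissible} if $\Omega$ is regular, $\|Z_0\|\le4\alpha$ and $\sigma_r(\hat u^\top Z_0)\ge\alpha n^{-13}$. Since $\sigma_r(\Gamma\hat u)\ge1/2$, Lemma~\ref{lem:prob}(c,d) shows that our random run is admissible with probability $1-O(n^{-12})$. The rest of this subsection holds for every admissible run.

For $z$ with $n$ rows, write $z^+=u^\top z$ and $z^-=(I-uu^\top)z$. Put
\[
S_t=-S(R_t),\qquad a_t=Z_t^+,\qquad B_t=\Sigma-\tfrac12a_ta_t^\top ,
\]
and let $\tilde B_t$ be the positive part of $B_t$. Note that $0\preceq\tilde B_t\preceq I$.

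\begin{lemma}\label{lem:structure}
For $t\le T$, both $n_1\|F_t\|_{2,\infty}^2$ and $n_2\|G_t\|_{2,\infty}^2$ are at most $\rho^3$. Moreover $\|Z_t\|\le2$, $\|Z_t^-\|=O(\rho^{-3})$, $B_t\succeq-O(\rho^{-2})I$, and
\begin{align}
B_{t+1}&=\big(I-\eta(\Sigma-B_t)\big)B_t\big(I-\eta(\Sigma-B_t)\big)+O(\eta\rho^{-3}),\label{eq:B}\\
S_t&=u\tilde B_tu^\top-\tilde u\tilde B_t\tilde u^\top+E_t,\qquad\|E_t\|=O(\rho^{-2}).\label{eq:S}
\end{align}
\end{lemma}
\begin{proof}
Suppose the row bounds hold at time $t$. Then $\eta\|\Pi^iG_t\|_F^2\le1$. With $D=W_t-M$, Cauchy--Schwarz gives
\[
\|F_{t+1}[i]\|^2-\|F_t[i]\|^2\le\frac\eta p\sum_{j\in\Omega^i}\big(D_{ij}^2-2D_{ij}(W_t)_{ij}\big)=\frac\eta p\sum_{j\in\Omega^i}\big(M_{ij}^2-(W_t)_{ij}^2\big)\le\frac{2\eta\mu^2r^2}{n_1}.
\]
The same holds for $G$ with $n_2$. Since $1+4\rho\mu^2r^2\le\rho^3$, the row bounds hold up to time $T$.

For the other bounds, assume inductively that $\|Z_s\|\le2$ at all earlier times. Let $\Theta=\mathrm{diag}(I_{n_1},-I_{n_2})$. It anticommutes with $S_t$, so the imbalance $Z_t^\top\Theta Z_t$ changes by $O(\eta^2)$ per step and remains $O(\rho^{-4})$. Using $S(W)=\frac12(ZZ^\top-\Theta ZZ^\top\Theta)$ and \eqref{eq:flat}, we get
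\[
Z_{t+1}^-=\tfrac12(I-2\eta\tilde u\Sigma\tilde u^\top)Z_t^-+\tfrac12Z_t^-(I-\eta Z_t^\top Z_t)+O(\eta\rho^{-4}).
\]
Both matrices in parentheses have norm at most one, so $\|Z_t^-\|=O(\rho^{-3})$. Substituting $Z_t=ua_t+Z_t^-$ into $S(W_t)$ gives
\[
S_t=uB_tu^\top-\tilde uB_t\tilde u^\top+O(\rho^{-3}).
\]
Therefore $a_{t+1}=(I+\eta B_t)a_t+O(\eta\rho^{-3})$, which yields \eqref{eq:B}. Since $B_0\succeq0$ and $0\preceq\eta(\Sigma-B_t)\preceq I$, summing the errors in \eqref{eq:B} gives $B_t\succeq-O(\rho^{-2})I$. This proves \eqref{eq:S}. It also gives $\|a_t\|^2\le2+O(\rho^{-2})$, which closes the induction.
\end{proof}

Solutions of $z_{t+1}=(I+\eta S_t)z_t$ can grow by a factor of order $1/\alpha$. They are stable if we prescribe $z^+$ at the final time.

\begin{lemma}\label{lem:twopoint}
If $z_{t+1}=(I+\eta S_t)z_t+g_t$ for $t<T$, then in both the spectral and the Frobenius norm,
\[
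\max_{t\le T}\|z_t\|\le2\|z_T^+\|+2\|z_0^-\|+4\sum_{t<T}\|g_t\| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:S}, apart from the forcing $\eta E_tz_t+g_t$, each step multiplies $z^+$ by $I+\eta\tilde B_t$ and $z^-$ by $I-\eta\tilde u\tilde B_t\tilde u^\top$. So $z^+$ is non-expansive backward in time and $z^-$ is non-expansive forward in time. Hence
\[
\max_t\|z_t\|\le\|z_T^+\|+\|z_0^-\|+2\sum_t\|g_t\|+O(1/\rho)\max_t\|z_t\|.\qedhere
\]
\end{proof}

Define $n\times n$ matrices $\Lambda_t$ by
\[
\Lambda_{t+1}=(I+\eta S_t)\Lambda_t,\qquad\Lambda_0^-=I-uu^\top,\qquad\Lambda_T^+=0 .
\]
This is a square linear system for $\Lambda_0$. By Lemma~\ref{lem:twopoint} it has a unique solution, and $\|\Lambda_t\|\le2$. Let $P_0=I-uu^\top-\tilde u\tilde u^\top$. Summing the terms $\eta E_t\Lambda_t$ gives
\begin{equation}\label{eq:Lambda}
\|\Lambda_0^+\|=O(1/\rho),\qquad\|P_0\Lambda_T-P_0\|=O(1/\rho).
\end{equation}
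Put $\ell^\top=u^\top-\Lambda_0^+$. Then $\ell=u+O(1/\rho)$ and $I=\Lambda_0+u\ell^\top$.

\begin{lemma}\label{lem:escape}
We have $\sigma_r(\ell^\top Z_0)\ge\alpha/\nn$, and $\|B_t\|\le1/(4\kappa)$ for $T/2\le t\le T$.
\end{lemma}
\begin{proof}
Let $t_0=\lceil40\kappa\log n/\eta\rceil\le T/4$. Up to time $t_0$ we have $\|Z_t\|\le\alpha\nn$, and so $S_t=S(\cP M)+O(\alpha^2\nn)$. Hence
\[
Z_{t_0}=(I+\eta S(\cP M))^{t_0}Z_0+O(\alpha^3\nn).
\]
The top $r$ eigenvalues of this matrix power are at least $n^{20}$, and the others lie in $[0,2]$. Let $w\in\RR^{k\times r}$ be an orthonormal basis of the row space of $\hat u^\top Z_0$. For a unit vector $v$, put $z_t=Z_twv$. Then $z_{t_0}$ has a component of norm at least $\alpha n^7/2$ along $\hat u$, and $O(\alpha)$ orthogonal to it. Thus
\[
\|z_{t_0}^+\|\ge\alpha n^6,\qquad\|z_{t_0}^-\|\le\|z_{t_0}^+\| .
\]
From $z_0=\Lambda_0z_0+u\ell^\top z_0$ we also get $\|z_{t_0}\|\le8\alpha+\nn\|\ell^\top z_0\|$. This proves the first claim.

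By \eqref{eq:S}, the ratio $\|z_t^-\|/\|z_t^+\|$ grows by $O(\eta\rho^{-2})$ per step while it is at most $2$. It therefore stays at most $2$ on $[t_0,T]$, for every $v$. It follows that
\[
a_{t+1}w=\big(I+\eta\tilde B_t+O(\eta\rho^{-2})\big)a_tw .
\]
So $\log|\det(a_tw)|$ increases by at least $\frac\eta2\|\tilde B_t\|-O(r\eta\rho^{-2})$ per step. It is at least $r\log\alpha$ at time $t_0$ and never exceeds $r\log2$. Hence at some $t\in[t_0,T/2]$ we have $\|\tilde B_t\|=O(r\log(1/\alpha)/\rho)$, and thus $\|B_t\|\le1/(4\kappa)$. This bound persists, because under it \eqref{eq:B} gives $\|B_{t+1}\|\le(1-\eta/(2\kappa))\|B_t\|+O(\eta\rho^{-3})$.
\end{proof}

Multiplying $Z_0$ on the right by an orthogonal matrix does the same to every $Z_t$, and leaves $R_t$ and $\Lambda_t$ unchanged. We may thus choose coordinates in $\RR^k$ freely.

\begin{proposition}\label{prop:phase1}
Choose orthonormal coordinates whose last $k-r$ vectors span $\ker(\ell^\top Z_0)$. Let $(X_t;Y_t)$ be the first $r$ columns of $Z_t$. Then the last $k-r$ columns of $Z_t$ equal $\Lambda_t$ times those of $Z_0$. At time $T$, the singular values of $U^\top X_T$ and $V^\top Y_T$ lie in $[1/(2\sqrt\kappa),2]$, and
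\[
\|X_T^\perp\|_F+\|Y_T^\perp\|_F+\|W_T-M\|_F\le\alpha^2\nn,\qquad f(Z_T)\le\alpha^4\nn .
\]
\end{proposition}
\begin{proof}
The first claim follows from $I=\Lambda_0+u\ell^\top$. In particular, the last $k-r$ columns have spectral norm at most $8\alpha$ for all $t\le T$. By Lemmas~\ref{lem:structure} and~\ref{lem:escape}, the singular value bounds hold for all $T/2\le t\le T$, and Lemma~\ref{lem:rankr} applies at these times.

The pair $(X_t,Y_t)$ performs GD on $f(X,Y)$ with a gradient error of norm at most $\alpha^2\nn$. By \eqref{eq:flat}, the descent lemma and Lemma~\ref{lem:rankr},
\[
f(X_{t+1},Y_{t+1})\le(1-c\eta/\kappa)f(X_t,Y_t)+\eta\alpha^4\nn .
\]
Since $e^{-c\rho/(3\kappa)}\le\alpha^4$, we get $f(X_T,Y_T)\le\alpha^4\nn$. Lemma~\ref{lem:rankr} gives the remaining bounds.
\end{proof}

\subsection{Decoupling the redundant columns}

The matrix $\Lambda_T$ depends on $Z_0$, so the redundant columns at time $T$ are not Gaussian. We show that $\Lambda_T$ depends on $Z_0$ only through a short label.

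Stack $a_0,\dots,a_T$ into a matrix with $r(T+1)$ rows. Rotate $\RR^k$ so that at most its first $r(T+1)$ columns are nonzero, and round the entries down to multiples of $\alpha^2$. The result is the \emph{label} $\theta$ of the run. The number of labels is at most $(5/\alpha^2)^{r^2(T+1)^2}\le e^H$.

\begin{lemma}\label{lem:label}
Let $(\Omega,Z_0)$ and $(\Omega',Z_0')$ be admissible runs with the same label. If $\Omega=\Omega'$, then $\max_t\|\Lambda_t-\Lambda_t'\|_F\le\alpha\nn$. If the masks differ in one column, then $\max_t\|\Lambda_t-\Lambda_t'\|_F\lesssim(pn_2)^{-1/2}$.
\end{lemma}
\begin{proof}
Rotate each run as in the definition of its label. Then $\Delta_t=Z_t-Z_t'$ satisfies $\|\Delta_t^+\|_F\le\alpha$ for all $t\le T$, and $\|\Delta_0\|_F\le\alpha\nn$. Apply \eqref{eq:secant} with $\mathcal Q=\cP$ and $e=(\cP-\cP')(W_t'-M)$.

Let $\chi=0$ if the masks agree, in which case $e=0$, and let $\chi=1$ otherwise. In the second case $e$ is supported on at most $4pn_1$ entries of one column $j$, each $\lesssim1/(p\sqrt{n_1n_2})$. So $\|e\|_F\lesssim\chi/\sqrt{pn_2}$ and
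\[
\|S(e)\bar Z_t\|_F\le\|e\|_F\|\bar G_t[j]\|+\sum_i|e_{ij}|\,\|\bar F_t[i]\|\lesssim\chi/\sqrt{n_2}.
\]
Let $\bar B$ be the average of $\tilde B_t$ and $\tilde B_t'$. The map $\Delta\mapsto\Delta-\eta\cJ^*\cP\cJ\Delta-\eta\tilde u\bar B\tilde u^\top\Delta$ is self-adjoint with spectrum in $[0,1]$. By \eqref{eq:S}, the only other large term in the update is $\eta u\bar B\Delta_t^+$, which the label controls. Hence
\[
\|\Delta_{t+1}\|_F\le(1+O(\eta\rho^{-2}))\|\Delta_t\|_F+\eta\alpha+\eta\|S(e)\bar Z_t\|_F .
\]
Thus $\|\Delta_t\|_F\lesssim\alpha\nn+\chi/\sqrt{n_2}$, and
\[
\|R_t-R_t'\|_F\le p^{-1/2}\|\cJ\Delta_t\|_\Omega+\|e\|_F\lesssim\alpha\nn+\chi/\sqrt{pn_2}.
\]
Now apply Lemma~\ref{lem:twopoint} to $\Lambda_t-\Lambda_t'$, which has zero boundary data and forcing $\eta(S_t-S_t')\Lambda_t'$.
\end{proof}

Let $\cD_\theta$ be the set of masks for which some admissible run has label $\theta$. For each $\Omega\in\cD_\theta$, fix one such run, with matrices $\Lambda_t^\theta$ and $\ell^\theta$. These depend only on $(\theta,\Omega)$. Let $P^\theta$ be the orthogonal projection onto the complement of the column space of $\Gamma\ell^\theta$, and define
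\[
L_\theta(\Omega)=\Lambda_T^\theta\Gamma P^\theta .
\]

\begin{lemma}\label{lem:L}
For $\Omega\in\cD_\theta$, the matrix $L=L_\theta(\Omega)$ has norm at most $2$ and the following properties.
\begin{itemize}
\item[(L1)] $L=\Gamma+L_1+L_2$ with $\|L_1\|=O(1/\rho)$ and $\|L_2\|_F=O(\sqrt r)$.
\item[(L2)] Each of the last $n_2$ rows of $L$ has norm $\lesssim\beta+(pn_2)^{-1/2}$.
\item[(L3)] If $\Omega'\in\cD_\theta$ differs from $\Omega$ in one column, then $\|L-L_\theta(\Omega')\|_F\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
(L1) follows from \eqref{eq:Lambda}, since $I-P_0$ and $I-P^\theta$ have ranks $2r$ and $r$.

For (L2), note that $\ell^{\theta\top}\Gamma P^\theta=0$. So $\Lambda_0^\theta\Gamma P^\theta=\Gamma P^\theta$, whose last $n_2$ rows have norm at most $\beta$. Row $n_1+j$ of $\Lambda_t^\theta\Gamma P^\theta$ changes in one step by at most $2\eta\|R_te_j\|$. This is $\lesssim\eta/\sqrt{pn_2}$ by (R1) and \eqref{eq:flat}.

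For (L3), we have $\sigma_r(\Gamma\ell^\theta)\ge1/2$, so $P^\theta$ is an $O(1)$-Lipschitz function of $\ell^\theta$ in Frobenius norm. Now use Lemma~\ref{lem:label}.
\end{proof}

For $\Omega\in\cD_\theta$, let $w^\theta\in\RR^{k\times(k-r)}$ be an orthonormal basis of $\ker(\ell^{\theta\top}\Gamma\Xi)$, chosen as a measurable function of $\ell^{\theta\top}\Gamma\Xi$. Put $N^\theta=\Lambda_T^\theta\Gamma\Xi w^\theta$. Let $\Xi'\in\RR^{n\times(k-r)}$ have independent $\mathcal N(0,1/n_1)$ entries, independent of $\Omega$.

\begin{lemma}\label{lem:law}
For each fixed $\theta$, conditionally on any $\Omega\in\cD_\theta$, the matrix $N^\theta$ has the law of $L_\theta(\Omega)\Xi'$. If the actual run is admissible with label $\theta$, the coordinates in Proposition~\ref{prop:phase1} can be chosen so that the last $k-r$ columns of $Z_T$ are $\alpha N^\theta+O(\alpha^2\nn)$.
\end{lemma}
\begin{proof}
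We have $\Xi w^\theta=P^\theta\Xi w^\theta$. Given $\Omega$, the Gaussian matrix $P^\theta\Xi$ is independent of $\ell^{\theta\top}\Gamma\Xi$, hence of $w^\theta$. This proves the first claim. We stress that it does not condition on the label of the actual run.

For the second claim, Lemma~\ref{lem:label} gives $\|\ell-\ell^\theta\|+\|\Lambda_T-\Lambda_T^\theta\|\le\alpha\nn$. Lemma~\ref{lem:escape} gives $\sigma_r(\ell^\top\Gamma\Xi)\ge1/\nn$. So $\ker(\ell^\top Z_0)$ has an orthonormal basis $w$ with $\|w-w^\theta\|\le\alpha\nn$, and $Z_Tw=\alpha\Lambda_T\Gamma\Xi w$.
\end{proof}

\subsection{Phase 2: the reduced dynamics}

After time $T$ the signal columns react quickly, and cancel as much of the redundant part as they can. This suggests the following system, which we compare with GD in the next subsection. Let $\cT=(P_\TT\cP P_\TT)^{-1}P_\TT\cP$ be the least-squares projection onto $\TT$ for $\|\cdot\|_\Omega$. Let $\cS=\cP(I-\cT)$, which is positive semidefinite and vanishes on $\TT$. For $N_s=(J_s;K_s)\in\RR^{n\times(k-r)}$, the \emph{reduced dynamics} is
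\begin{equation}\label{eq:reduced}
N_{s+1}=N_s-hS(R_s)N_s,\qquad R_s=\cS(J_sK_s^\top),\qquad0\le s<m .
\end{equation}
In this subsection $R_s$ denotes the reduced residual. Call $(\Omega,N_0)$ \emph{successful} if for all $0\le s\le m$,
\begin{equation}\label{eq:success}
[U,J_s]\text{ is $0.1$-spread},\qquad\|R_s\|\le1/\rho,\qquad\|N_s\|_F\le n .
\end{equation}

\begin{proposition}\label{prop:reduced}
For each $\theta$, the probability that $\Omega\in\cD_\theta$ and $(\Omega,L_\theta(\Omega)\Xi')$ is not successful is at most $e^{-2H}$.
\end{proposition}

Fix $\theta$ and let $N_0=L_\theta(\Omega)\Xi'$. For $\Omega\in\cD_\theta$ and each $j$, choose $\Omega^{(j)}\in\cD_\theta$ that agrees with $\Omega$ outside column $j$, by a rule that depends only on the other columns. Call $(\Omega,\Xi')$ \emph{good} if $\Omega\in\cD_\theta$ and
\begin{itemize}
\item[(G1)] $[U,J_0]$ is $0.05$-spread;
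\item[(G2)] $\|J_0\|_{2,\infty}\le\gamma\sqrt p$ and $\|K_0\|_{2,\infty}\le\gamma/\sqrt{n_2}$;
\item[(G3)] $\|N_0-L_\theta(\Omega^{(j)})\Xi'\|_F\le\gamma\sqrt p$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:good}
The probability that $\Omega\in\cD_\theta$ and $(\Omega,\Xi')$ is not good is at most $e^{-3H}$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:prob}(c) with $x=\sqrt{8H}$, a total of $O(n)$ times. Conditionally on $\Omega$, it gives (G2) from $\|L\|\le2$ and (L2), and it gives (G3) from (L3).

Let $\Xi_F$ be the first $n_1$ rows of $\Xi'$. The first $n_1$ rows of $L_1$, after applying $\Pi_j$, have spectral norm at most $\|L_1\|/\sqrt p$ and Frobenius norm at most $\sqrt{2n_1}\|L_1\|$. So (L1) gives
\[
\|\Pi_j(J_0-\Xi_F)\|\le2\|L_1\|+O(\sqrt r)\frac{\sqrt k+x}{\sqrt{pn_1}}\le0.02\qquad\text{for all }j .
\]
It remains to show that $Q=[U,\Xi_F]$, which is independent of $\Omega$, is $0.03$-spread. By Lemma~\ref{lem:prob}(c), its singular values lie in $[0.99,1.01]$ and $\|Q\|_{2,\infty}^2\lesssim k/n_1$. Condition on such a $Q$, and consider the space of matrices $Y=QC^\top+AV^\top$ with $V^\top C=0$. There $\|Y\|_F^2=\|QC^\top\|_F^2+\|A\|_F^2$, so $Y_{ij}^2\lesssim(k/n_1+1/n_2)\|Y\|_F^2$. The space contains $Qve_j^\top$ for every vector $v$ and every $j$. Lemma~\ref{lem:prob}(b) now gives both requirements, with failure probability at most $e^{-4H}$.
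\end{proof}

To start an induction, extend the trajectory to $-m\le s<0$ by $J_s=J_0$ and $K_s=(1+s/m)K_0$. For every $s$ write
\[
\cT(J_sK_s^\top)=A_sV^\top+UC_s^\top\ \text{ with }U^\top A_s=0,\qquad D_s=J_sK_s^\top-A_sV^\top-UC_s^\top .
\]
Then $R_s=\cP D_s$, and the normal equations read $U^\top R_s=0$ and $R_sV=0$. Call a good pair \emph{$t$-tame} if
\begin{equation}\label{eq:tame}
\|\Pi_j(J_s-J_0)\|_F\le\lambda,\qquad\|\Pi_jA_s\|_F\le\lambda\qquad\text{for all }j\text{ and all }s\le t .
\end{equation}
Every good pair is $(-m)$-tame, because $A_{-m}=0$.

\begin{lemma}\label{lem:tame}
For a $t$-tame pair and $s\le t\le m$, the matrix $[U,J_s]$ is $0.1$-spread, and
\begin{gather}
\|K_s[j]\|+\|C_s[j]\|+\|\Pi_jD_se_j\|\lesssim\lambda/\sqrt{n_2}\ \text{ for all }j,\qquad\|R_s\|\lesssim\lambda,\label{eq:cols}\\
\|A_s\|_{2,\infty},\ \|J_s-J_0\|_{2,\infty}\le\gamma\sqrt p,\qquad\|A_s\|_F,\ \|J_s-J_0\|_F\le4\gamma.\label{eq:rows}
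\end{gather}
\end{lemma}
\begin{proof}
Spreadness follows from (G1) and \eqref{eq:tame}. We omit the time index where possible.

\emph{Columns.} Let $P$ project onto the complement of the column space of $\Pi_jU$. By $U^\top R=0$, the vector $C[j]$ is the least-squares coefficient of $y=(\Pi_jJ)K[j]-(\Pi_jA)V[j]$ on $\Pi_jU$, and $\Pi_jDe_j=Py$. For $s\ge0$, the update of $K[j]$ is $-h(\Pi_jJ)^\top Py$. The Schur complement $(\Pi_jJ)^\top P(\Pi_jJ)$ has eigenvalues in $[0.81,1.21]$. Hence
\[
\|K_{s+1}[j]\|\le(1-0.8h)\|K_s[j]\|+1.1h\lambda\|V[j]\| .
\]
With (G2), this gives the first bound in \eqref{eq:cols}. The second follows from Cauchy--Schwarz in each row:
\[
\|R\|^2\le\max_i|\Omega^i|\cdot\max_j\|Re_j\|^2\le2n_2\max_j\|\Pi_jDe_j\|^2 .
\]

\emph{Rows.} By $RV=0$, the vector $A[i]$ is the least-squares coefficient of $(\Pi^iK)J[i]-(\Pi^iC)U[i]$ on $\Pi^iV$. The latter matrix is well conditioned by (R3). So \eqref{eq:cols} gives
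\[
\|A[i]\|+\|\Pi^iD^\top e_i\|\lesssim\lambda(\|J[i]\|+\|U[i]\|).
\]
One step changes $J[i]$ by at most $h\|\Pi^iK\|\,\|\Pi^iD^\top e_i\|\lesssim h\lambda^2(\|J[i]\|+\|U[i]\|)$. Both $\|J_0[i]\|$ and $\|U[i]\|$ are at most $\gamma\sqrt p$, and $hm\le2\rho$. The row bounds in \eqref{eq:rows} follow.

\emph{Frobenius norms.} We have $\langle R^\top J,K\rangle=\|D\|_\Omega^2$ and $\|R^\top J\|_F\le1.1\|D\|_\Omega$. So $\|K_s\|_F$ is non-increasing for $s\ge0$, and is always at most $\gamma$. By (R3), $\|A\|_F\le2\|JK^\top\|_\Omega\le4\gamma$. Finally $\|J_s-J_0\|_F\le2\rho\gamma\max_{s'\le t}\|R_{s'}\|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduced}]
Condition on $\Xi'$. For each $t$, each $j$ and each value of $\Omega$ outside column $j$, choose a mask $\Omega'$ with that value such that $(\Omega',\Xi')$ is $t$-tame, if one exists. Primes refer to this mask and its trajectory. By construction they are independent of $\Omega_j$.

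\emph{Step 1: concentration.} Let $X$ be $A_s'$ or $J_s'-J_0'$, with $s\le t$. By \eqref{eq:rows}, $\|\Pi_jX\|_F^2$ is a sum of independent variables in $[0,\gamma^2]$ whose total mean is at most $16\gamma^2$. It exceeds $10H\gamma^2$ with probability at most $e^{16(e-1)-10H}$. There are at most $e^H$ choices of $(t,j,s,X)$. So with probability at least $1-e^{-8H}$, all the chosen trajectories satisfy
\begin{equation}\label{eq:conc}
\|\Pi_jA_s'\|_F+\|\Pi_j(J_s'-J_0')\|_F\lesssim\gamma\qquad(s\le t).
\end{equation}
Assume this event, and suppose that $(\Omega,\Xi')$ is $t$-tame for some $t<m$. Fix $j$. A choice $\Omega'$ exists, because $\Omega$ is itself a candidate. We compare the two trajectories.

\emph{Step 2: the effect of column $j$.} Put $\Delta_s=N_s-N_s'$. By (G3), $\|\Delta_s\|_F\le2\gamma\sqrt p$ for $s\le0$. Together with (G1) and \eqref{eq:conc}, this gives $\|\Pi_jJ_s'\|\le2$ for $s\le t$. The same bound holds for the other columns, where the masks agree. With \eqref{eq:blocks} and \eqref{eq:cols}, we obtain
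\begin{equation}\label{eq:jac}
\|XK_s'^\top+J_s'Y^\top\|_\Omega\le3\|(X;Y)\|_F\qquad\text{for all }X,Y .
\end{equation}
Also, \eqref{eq:cols} and \eqref{eq:conc} show that both $\|\Pi_jD_s'e_j\|$ and $\|\Pi_j'D_s'e_j\|$ are $\lesssim\lambda/\sqrt{n_2}$. Hence $e=(\cP-\cP')D_s'$, which is supported on column $j$, satisfies
\[
\|e\|_F\lesssim\lambda/\sqrt{pn_2},\qquad\|[U,J_s']^\top e\|_F+\|e[V,K_s']\|_F\lesssim\lambda/\sqrt{n_2}.
\]
Since $P_\TT\cP'D_s'=0$, we have $\cT D_s'=(P_\TT\cP P_\TT)^{-1}P_\TT e$, and so $\|\cT D_s'\|_F\lesssim\lambda/\sqrt{n_2}$. Since $J_s'K_s'^\top-D_s'\in\TT$,
\begin{equation}\label{eq:swap}
(\cT-\cT')(J_s'K_s'^\top)=\cT D_s',\qquad d_s:=(\cS-\cS')(J_s'K_s'^\top)=e-\cP\cT D_s' .
\end{equation}
Therefore $\|d_s\|_F\lesssim\lambda$. By \eqref{eq:jac} and duality, $\|S(\cP\cT D_s')N_s'\|_F\le3\|\cT D_s'\|_\Omega$, and thus $\|S(d_s)N_s'\|_F\lesssim\lambda/\sqrt{n_2}$.

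\emph{Step 3: stability.} The primed trajectory obeys \eqref{eq:reduced} for the mask $\Omega$, with the extra term $hS(d_s)N_s'$. Apply \eqref{eq:secant} with $\mathcal Q=\cS$ to the residuals $R_s$ and $R_s'+d_s$, both of norm $\lesssim\lambda$. Since $h\|\cJ^*\cS\cJ\|\le h\nn\le1$, for $0\le s<t$ we get
\[
\|\Delta_{s+1}\|_F\le(1+h\rho^{O(1)}\lambda)\|\Delta_s\|_F+h\rho^{O(1)}\lambda/\sqrt{n_2}.
\]
As $1/\sqrt{n_2}\le\gamma\sqrt p$, it follows that $\|\Delta_t\|_F\lesssim\gamma\sqrt p$. By (R3), \eqref{eq:blocks} and \eqref{eq:swap},
\[
\|A_t-A_t'\|_F\le2\|J_t(K_t-K_t')^\top+(J_t-J_t')K_t'^\top\|_\Omega+\|\cT D_t'\|_F\lesssim\gamma\sqrt p .
\]

\emph{Step 4: closing the induction.} Since $\|\Pi_j\|\le p^{-1/2}$, Step 3 and \eqref{eq:conc} give
\[
\|\Pi_j(J_t-J_0)\|_F+\|\Pi_jA_t\|_F\lesssim\gamma=\lambda^2 .
\]
So the left side is at most $\lambda/2$, for every $j$. One further step changes it by at most $h\nn\le\lambda/2$, and the pair is $(t+1)$-tame. By induction, a good pair is $m$-tame on the event \eqref{eq:conc}, and hence successful by Lemma~\ref{lem:tame}. Lemma~\ref{lem:good} completes the proof.
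\end{proof}

\subsection{Phase 3: return to gradient descent and local convergence}

Combine Lemma~\ref{lem:law}, Proposition~\ref{prop:reduced} and a union bound over the labels. With probability at least $1-n^{-10}$, the actual run is admissible and $(\Omega,N^\theta)$ is successful for its label $\theta$. We work on this event, in the coordinates of Lemma~\ref{lem:law}. Write
\[
F_{T+s}=[X,\alpha\hat J_s],\qquad G_{T+s}=[Y,\alpha\hat K_s],\qquad\hat N_s=(\hat J_s;\hat K_s),
\]
where $X$ and $Y$ depend on $s$. Let $N_s$ be the reduced trajectory from $N^\theta$, so that $\|\hat N_0-N_0\|_F\le\alpha\nn$.

\paragraph{The iterates move little.} The Frobenius ball of radius $1/n$ about $Z_T$ consists of flat points. In this ball $\|\nabla f\|_F\le\nn\sqrt f$, and a step decreases $f$ by at least $\frac\eta2\|\nabla f\|_F^2$. By induction and Cauchy--Schwarz, the iterates stay in the ball for $m$ steps, and
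\begin{equation}\label{eq:path}
\sum_{s<m}\eta\|\nabla f(Z_{T+s})\|_F\le\sqrt{\eta m}\sqrt{2f(Z_T)}\le\alpha\nn .
\end{equation}
So for $s\le m$ we have $\|\hat N_s\|_F\le\nn$, and Lemma~\ref{lem:rankr} applies to $(X;Y)$. Since $\|XY^\top-M\|_\Omega\le\sqrt{2f(Z_T)}+\alpha^2\nn$, that lemma gives
\begin{equation}\label{eq:perp}
\|X^\perp\|_F+\|Y^\perp\|_F+\|W_{T+s}-M\|_F\le\alpha^2\nn .
\end{equation}

\paragraph{The redundant columns follow the reduced dynamics.} Let $R=\cP(W_{T+s}-M)$. The gradient contains the blocks $RY$ and $R^\top X$. Also $V=(Y-Y^\perp)(V^\top Y)^{-1}$, and likewise for $U$. So \eqref{eq:perp} implies $\|P_\TT R\|_F\le\nn(\|\nabla f\|_F+\alpha^4)$. From $\cP=\cS+\cP\cT$ and $XY^\top-M-X^\perp Y^{\perp\top}\in\TT$, we get
\[
R=\alpha^2\cS(\hat J_s\hat K_s^\top)+\cS(X^\perp Y^{\perp\top})+\cP(P_\TT\cP P_\TT)^{-1}P_\TT R .
\]
Thus $\hat N_s$ satisfies \eqref{eq:reduced} with an error of norm at most $\eta\nn(\|\nabla f\|_F+\alpha^4)$ per step. By \eqref{eq:path}, these errors sum to at most $\alpha\nn$.

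As long as $\|\hat N_s-N_s\|_F\le\sqrt\alpha$, both reduced residuals have norm at most $2/\rho$ by \eqref{eq:success}. By \eqref{eq:secant}, a step then expands the difference by a factor of at most $1+2h/\rho$. Since $(1+2h/\rho)^m\le e^4$, induction gives $\|\hat N_s-N_s\|_F\le\alpha\nn$ for all $s\le m$.

\paragraph{Linear convergence.} With $x=U^\top X$, we have
\[
F_{T+s}=Q\,\mathrm{diag}(x,\alpha I),\qquad Q=[Xx^{-1},\hat J_s]=[U,J_s]+O(\alpha\nn).
\]
So $Q$ is $0.2$-spread. For $T\le t\le T+m$, Lemma~\ref{lem:PL} yields
\begin{equation}\label{eq:final}
f(Z_t)\le\alpha^4\nn(1-c\eta\alpha^2)^{t-T},\qquad\|W_t-M\|_F^2=O(f(Z_t)).
\end{equation}
In particular $f(Z_{T+m})\le e^{-c\rho}\le\alpha^{10}$.

On the ball of radius $\alpha^2$ about $Z_{T+m}$, the matrix $Q$ changes by at most $\alpha\nn$, so Lemma~\ref{lem:PL} still applies. While the iterates remain in this ball, $f$ keeps contracting at the same rate, and their total movement is at most $\nn\alpha^5/(c\alpha^2)<\alpha^2$. They therefore never leave it. Hence \eqref{eq:final} holds for all $t\ge T$, and $Z_t$ converges linearly to a flat point. With \eqref{eq:flat}, this proves Theorem~\ref{thm:main}.\qed

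\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\cV=\{Z:FG^\top=M\}$. At $Z\in\cV$, put $\cJ\zeta=\zeta_FG^\top+F\zeta_G^\top$, so that $\nabla^2f(Z)=\cJ^*\cP\cJ$. Call a unit vector $\zeta$ an \emph{escape direction} at $Z$ if
\[
\nabla^2f(Z)\zeta=0\qquad\text{and}\qquad\delta(Z,\zeta):=\liminf_{\varepsilon\downarrow0}\mathrm{dist}(Z+\varepsilon\zeta,\cV)/\varepsilon>0 .
\]

\paragraph{Every point of $\cV$ has an escape direction.} Let $F$ and $G$ have ranks $a$ and $b$. Then $a,b\ge r$, and $a+b\le k+r$ by Sylvester's inequality. The range of $\cJ$ has dimension $an_2+bn_1-ab\ge(an_2+bn_1)/2$.

Suppose first that $a+b=k+r$, or $a=n_1$, or $b=n_2$. In the first case $an_2+bn_1\ge kn_2+rn_1$, and in the other two the dimension is $n_1n_2$. In each case it exceeds $|\Omega|$. So there is a unit $\zeta$ with $\cP\cJ\zeta=0$ and $\cJ\zeta\ne0$. This is an escape direction, because $\delta(Z,\zeta)=0$ would force $\cJ\zeta=0$.

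Otherwise $a+b<k+r$, $a<n_1$ and $b<n_2$. We have $\dim\ker F=k-a>b-r=\dim(\ker F\cap\mathrm{im}\,G^\top)$. So there are $v\in\ker F$ and $w\in\ker G$ with $v^\top w\ne0$. Choose unit vectors $x,y$ with $F^\top x=0$ and $G^\top y=0$. Let $\zeta=(xw^\top;yv^\top)$, with $v,w$ scaled to make it a unit vector. Then $\cJ\zeta=0$. If points $Z'=Z+\varepsilon\zeta+o(\varepsilon)$ lay in $\cV$ along a sequence $\varepsilon\to0$, we would get the contradiction
\[
0=x^\top My=x^\top F'G'^\top y=\varepsilon^2w^\top v+o(\varepsilon^2).
\]

\paragraph{Linear convergence to such points is exceptional.} For an integer $q\ge1$, let $c_q\ge1$ be a Lipschitz constant of $\eta\nabla^2f$ on the ball $\|Z\|_F\le q+2$, and put $\omega_q=1/(8q^2c_q)$. Let $\mathcal B_q$ be the set of initial points whose trajectory has a limit $Z_\infty\in\cV$ with
\[
\|Z_\infty\|_F\le q,\qquad\eta\|\nabla^2f(Z_\infty)\|\le2,\qquad\|Z_t-Z_\infty\|_F\le\omega_qe^{-t/q}\ \text{ for all }t,
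\]
and with an escape direction $\zeta$ such that $\delta(Z_\infty,\zeta)\ge1/q$.

Every trajectory in the theorem eventually enters some $\mathcal B_q$. The GD map is polynomial, and its Jacobian at $0$ is invertible because $\eta\|\cP M\|<1$. So it is a local diffeomorphism off a null set, and preimages of null sets are null. It suffices to show that each $\mathcal B_q$ is null.

Suppose not, and let $Z_0\in\mathcal B_q$ be a point of outer density one. Then for small $\varepsilon$ there is $Z_0'\in\mathcal B_q$ with $Z_0'=Z_0+\varepsilon\zeta+o(\varepsilon)$. As long as $\Delta_t=Z_t'-Z_t$ has norm at most $2\varepsilon$,
\[
\Delta_{t+1}=(I-\eta\nabla^2f(Z_\infty))\Delta_t+g_t,\qquad\|g_t\|_F\le2\varepsilon c_q(\omega_qe^{-t/q}+2\varepsilon).
\]
The linear part is non-expansive and fixes $\zeta$. By induction, $\|\Delta_t-\varepsilon\zeta\|_F\le\varepsilon/(2q)+o(\varepsilon)$ up to $t=\lceil2q\log(1/\varepsilon)\rceil$. At that time both trajectories are within $\varepsilon^2$ of their limits. Hence
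\[
\|Z_\infty'-Z_\infty-\varepsilon\zeta\|_F\le\varepsilon/(2q)+o(\varepsilon).
\]
Since $Z_\infty'\in\cV$, this contradicts $\delta(Z_\infty,\zeta)\ge1/q$.\qed

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

Work on the event used for Theorem~\ref{thm:main}. Before rescaling, $F_T$ is a $0.2$-spread matrix $Q$ times an invertible matrix. After \eqref{eq:rescale}, $F_T=Qb$ has orthonormal columns, so the singular values of $b$ lie in $[1/3,3]$. Also $G_T=W_T^\top F_T=M^\top F_T+O(\alpha^2\nn)$.

On the ball of radius $\alpha$ about the new point, $Fb^{-1}$ is $0.3$-spread, $\|\Pi_jF\|=O(1)$, $n_2\|G\|_{2,\infty}^2=O(\mu r)$, and $\|W-M\|_F\le\alpha\nn$. By \eqref{eq:blocks}, $\|\nabla^2f\|=O(\mu r)\le1/\eta$ there. By Lemma~\ref{lem:PL}, each step in the ball multiplies $f$ by at most $1-c\eta/\kappa^2$. Since $f(Z_T)\le\alpha^4\nn$, the total movement is at most $\alpha^2\nn<\alpha$, and the iterates stay in the ball. The first claim of Lemma~\ref{lem:PL} finishes the proof.\qed

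\section{Technical Lemma}

The following facts are standard. Parts (a) and (b) are the matrix Bernstein and Chernoff inequalities \cite{Tr}. Part (c) combines the Chevet--Gordon bounds with Gaussian concentration \cite{DS,Ve}. Part (d) is from \cite{Ed}.

\begin{lemma}\label{lem:prob}\leavevmode
\begin{itemize}
\item[(a)] If $pn_1\ge\log n$, then $\|(\cP-I)(\mathbf1\mathbf1^\top)\|=O(\sqrt{n_1\log n/p})$ with probability at least $1-n^{-12}$.
\item[(b)] Suppose every $Y$ in a fixed subspace of $\RR^{n_1\times n_2}$ satisfies $\max_{ij}Y_{ij}^2\le\nu\|Y\|_F^2$. With probability at least $1-2n^2e^{-cp/\nu}$, we have $0.99\|Y\|_F\le\|Y\|_\Omega\le1.01\|Y\|_F$ on the whole subspace. For $\TT$ one can take $\nu=2\mu r/n_2$.
\item[(c)] Let $\Xi$ have at most $k$ columns and independent $\mathcal N(0,1/n_1)$ entries, and let $L$ be fixed. Each of the following holds with probability at least $1-2e^{-x^2/2}$:
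\[
\|L\Xi\|\le\frac{\|L\|_F+(\sqrt k+x)\|L\|}{\sqrt{n_1}},\qquad\|L\Xi\|_F\le\frac{(\sqrt k+x)\|L\|_F}{\sqrt{n_1}} .
\]
If $\Xi$ has $n_1$ rows, then with the same probability its singular values are within $(\sqrt k+x)/\sqrt{n_1}$ of $1$.
\item[(d)] The least singular value of an $r\times r$ standard Gaussian matrix is at most $y$ with probability $O(y\sqrt r)$.
\end{itemize}
\end{lemma}

\end{document}
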